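# The Critical Sampling Rate for Tracking a Gaussian Process Target with Bearing-only Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how often an autonomous underwater vehicle (AUV) must sample the bearing to a Gaussian process target for the tracking error to vanish as its memory grows. For a stationary target in $\mathbb R^d$, the answer depends on the mean rank $\kappa$ of the spectral density matrix of the sampled motion. First, we prove that the complete bearing record determines the sampled positions if and only if $\kappa\le d-1$. This holds for every stationary AUV path independent of the target, including a motionless one. Next, for multiband targets with $\kappa<d-1$, online tracking and prediction become exact in time average along every bounded preplanned path. Finally, for $\kappa>d-1$, an explicit error floor holds against every feedback policy. A target of bandwidth $W$ therefore has critical sampling rate $4W$ in the plane and $3W$ in space. Trajectory optimization cannot lower these rates, and bearings that minimize the condition number of the cumulative bearing matrix can fail to attain them.

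## 1. Introduction

A passive sensor gives an AUV the direction to a target but not the range. The range must be inferred from how the directions evolve. For this purpose the designer chooses the sampling period, the number of stored samples and the trajectory of the AUV, and needs to know how far one of these can compensate for another.

Classical observability theory concerns the trajectory. For a constant-velocity or polynomial target, the observer must perform a suitable maneuver of higher order than that of the target (Nardone and Aidala, 1981; Fogel and Gavish, 1988). Such targets have finitely many parameters, so no critical sampling rate arises.

Fu et al. (2024) replace the parametric model by a Gaussian process (GP) in their GP-based Bearing-only Tracking (GBT) framework. They regress on a sliding window of noise-free bearings, and steer the AUV toward bearings that minimize the condition number of a cumulative bearing matrix. In their simulations, the error falls with the window length and rises with the sampling period. However, for a stationary isotropic kernel, the variance factor in their error bound is always at least $1-\sqrt{(d-1)/d}$ times the prior variance. It cannot show whether the error tends to zero. Exact conditioning on a bearing is studied by Clark et al. (2007) and van der Meulen (2026), with the aim of constructing filters.

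For linear measurements, the limiting quantity is spectral occupancy (Landau, 1967). Its vector form, the mean rank of the spectral density, is the information dimension rate of a Gaussian process (Geiger and Koch, 2019). In the plane a bearing is a phase, and finite-dimensional recovery from phases is studied by Hayes et al. (1980) and Chen and Ng (2023). The closest mathematical work is Draisma et al. (2023). They compute the generic rank of the log-modulus map, and hence of the phase map, on any subspace of $\mathbb C^n$. That rank can be smaller than a count of unknowns and equations predicts. Their result concerns finitely many planar samples, and does not address processes or causal estimation.

We ask the following question. *At which sampling rates does a growing memory drive the tracking error to zero, and can the AUV change these rates by maneuvering?* A bearing supplies $d-1$ numbers, which suggests the threshold $\kappa=d-1$. This count is false for some bearing sequences, including the desired bearings of GBT. Moreover, the actual bearings are produced by the target, so they are not an independent random design. We show that they nevertheless attain the count. The contributions are as follows.

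1) We give a necessary and sufficient condition for the bearing record to determine a nondegenerate stationary GP target with an arbitrary spectral density. It covers all dimensions $d\ge2$, correlated axes and the critical case.

2) For multiband targets, we prove that the same threshold governs online tracking, uniformly over preplanned paths in a bounded region.

3) We prove a strong converse for all feedback policies. We also compute the limiting covariance of the GBT desired bearings, which can be positive for arbitrarily small $\kappa$.

To our knowledge, no sampling theorem for bearing-only tracking was previously available. The proof of 1) adapts the rank-perturbation argument of Draisma et al. (2023, Section 2.2), whose linear algebra goes back to Flanders (1962). We carry it out for stationary random subspaces, using von Neumann dimension (Lück, 2002).

Section 2 states the problem. Section 3 gives the positive results, and Section 4 treats trajectory optimization. Section 5 works out examples and Section 6 concludes. The longer proofs are in the appendices.

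*Notations:* $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals without a stated domain are over $\mathbb T$ with respect to $d\xi/2\pi$, and $|S|$ is the corresponding measure of $S\subset\mathbb T$. We write $\ell^2=\ell^2(\mathbb Z;\mathbb R^d)$ and $\hat h(\xi)=\sum_jh_je^{-ij\xi}$. The sequences supported in $J$ form $\ell^2(J)$, with projection $1_J$. The orthogonal projection onto $U$ is $P_U$. Matrix inequalities are in the positive semi-definite order.

## 2. Problem Statement

### 2.1 System Models

Let $d\ge2$ and let $T$ be the sampling period. Denote the positions of the target and the AUV at time $jT$ by $X_j$ and $A_j$.

**Assumption 1.** The sequence $(X_j)_{j\in\mathbb Z}$ is centered, stationary and Gaussian, with known spectral density matrix $F$:
$$\mathbb E X_jX_k^\top=\int e^{i(j-k)\xi}F(\xi).$$
Every finite set of samples has a positive-definite covariance matrix.

The *mean spectral rank* is
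$$\kappa=\int\operatorname{rank}F(\xi).\tag{1}$$
For an isotropic kernel, $F=fI_d$ and $\kappa=d\,|\{f>0\}|$. For the linear model of coregionalization (LMC), $F=\sum_qf_qa_qa_q^\top$, where the weight vectors $a_q$ span $\mathbb R^d$. In both models, positive definiteness is automatic when the scalar densities are nonzero, because a nonzero trigonometric polynomial has finitely many zeros.

We consider two classes of AUV motion.

- Under a *feedback policy*, $A_j$ is any measurable function of the bearings at times $1,\dots,j-1$ and of a random seed independent of $X$. This includes every causal planner, under any vehicle dynamics.
- A *preplanned path* is a sequence $(A_j)_{j\in\mathbb Z}$ independent of $X$. It is *stationary* if its law is shift invariant. Examples are a fixed point and a periodic path with a uniformly random starting index.

### 2.2 Bearing Measurement Model

As in GBT, the AUV knows its position and measures the noise-free bearing
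$$\lambda_j=\frac{X_j-A_j}{r_j},\qquad r_j=\|X_j-A_j\|.$$
The data on an index set $I$ are $\mathcal D_I=(\lambda_j,A_j)_{j\in I}$.

Let the columns of $\bar\lambda_j$ be an orthonormal basis of $\lambda_j^\perp$. For finite $I$, put $G=\operatorname{diagblk}\{\bar\lambda_j^\top\}_{j\in I}$. The covariance computed by GBT for time $k$ is
$$\Sigma_I(k)=K_{kk}-K_{Ik}^\top G^\top(GK_{II}G^\top)^{-1}GK_{Ik},\tag{2}$$
where $K$ denotes the prior covariance of the indicated samples.

### 2.3 Objectives

For memory $N$ and a fixed prediction horizon $n\ge0$, define
$$e_N(k)=\sum_{i=0}^n\mathbb E\big\|X_{k+i}-\mathbb E[X_{k+i}\mid\mathcal D_{[k-N+1,k]}]\big\|^2 .$$

1) (Observability) Decide when $X$ is almost surely a function of $\mathcal D_{\mathbb Z}$.

2) (Online tracking) Decide when $e_N\to0$ at fixed $T$, and whether feedback enlarges this range.

## 3. Sampling Theorems for Bearing-only Target Tracking

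### 3.1 Exact Posterior

Since $G$ depends on the target, (2) is not the true conditional covariance. The next lemma shows that it is an upper bound. Let $\varphi$ be the density of $X_I$, and write $A+r\lambda=(A_j+r_j\lambda_j)_{j\in I}$ and $p(r)=\prod_{j\in I}r_j^{d-1}$.

**Lemma 1.** *Fix either a preplanned path and a finite set $I$, or the seed of a feedback policy and $I=\{1,\dots,M\}$. The joint density of $(\lambda,r)$ is $\varphi(A+r\lambda)p(r)$ on $\{r>0\}$, and*
$$\int_{(S^{d-1})^I}\int_{\mathbb R^I}\varphi(A+r\lambda)\,|p(r)|\,dr\,d\lambda=2^{\#I}.\tag{3}$$
*For a preplanned path, $\operatorname{Cov}(X_k\mid\mathcal D_I)\le\Sigma_I(k)$ for every $k$.*

*Proof:* Use polar coordinates about $A_j$, starting from the last index. The center $A_j$ depends only on earlier bearings, so Tonelli's theorem gives the density. Allowing both signs of $r_j$ covers $\mathbb R^d$ twice at each step, which gives (3).

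Given the data, let $\gamma$ be the Gaussian law of $r\in\mathbb R^I$ with density proportional to $\varphi(A+r\lambda)$. It is the prior conditioned on $GX_I=GA_I$, with $G$ regarded as fixed. The true posterior is $\gamma$ reweighted by the log-concave function $p(r)1_{\{r>0\}}$. Reweighting a Gaussian law by a log-concave function does not increase its covariance (Brascamp and Lieb, 1976, Theorem 5.1). Finally, $X_k$ is a linear function of $X_I$ plus an independent Gaussian vector, and under $\gamma$ its covariance is (2). ∎

**Remark 1.** Our estimator is the exact conditional mean. It cannot be replaced by the pseudo-linear mean of GBT, which is identically zero for an AUV resting at the origin.

### 3.2 Observability from the Complete Record

**Theorem 1.** *Let Assumption 1 hold, and let the AUV follow any stationary preplanned path. Then $\mathcal D_{\mathbb Z}$ determines $X$ almost surely if and only if*
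$$\kappa\le d-1 .$$
*In that case $\Sigma_{[-N,N]}(k)\to0$ almost surely for every $k$.*

*Proof:* See Appendix A. ∎

**Remark 2.** Take $d=2$ and $A=0$. A circular complex stationary Gaussian sequence with spectral density $f\ne0$ has $\kappa=2|\{f>0\}|$. Hence *its phases determine its amplitudes exactly when its spectrum occupies at most half of the circle*, whatever the shape of the spectrum.

**Remark 3.** An AUV at the origin sees the same bearings from $X$ and $cX$ for any $c>0$. This does not contradict Theorem 1. The prior variance is known, and for $c\ne1$ the long-run variance of $cX$ differs from it.

### 3.3 Online Tracking

To work with past bearings only, we use a band structure.

**Assumption 2.** There is an open set $O\subset\mathbb T$ of full measure on each component of which the range of $F(\xi)$ is almost everywhere constant. Moreover, $F=0$ on some arc.

This holds for isotropic and LMC models whose scalar densities are positive exactly on finite unions of arcs with a common gap. No bounds on the densities inside the bands are needed.

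**Theorem 2.** *Let Assumptions 1 and 2 hold with $\kappa<d-1$.*

*(a) For every stationary preplanned path, $\Sigma_{[-N+1,0]}(k)\to0$ almost surely for every $k$, and $e_N(0)\to0$.*

*(b) For every compact $\mathcal K\subset\mathbb R^d$, there are numbers $\varepsilon_N\to0$ such that every deterministic path in $\mathcal K$ satisfies*
$$\limsup_{M\to\infty}\frac1M\sum_{k=1}^Me_N(k)\le\varepsilon_N .$$

*Proof:* See Appendix B. ∎

**Remark 4.** In (a), the conditional mean for fixed $N$ can be approximated in mean square by a bounded continuous function of the data. Any prescribed accuracy is therefore also reached with finite memory and sufficiently small bearing noise.

## 4. Limits of Trajectory Optimization

### 4.1 Error Floor for All Feedback Policies

Feedback lets the AUV move into the region where the target is likely to be. The measurement is strongly nonlinear there, so a linear dimension count does not give a converse. For $t>0$, define
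$$\kappa(t)=\int\#\{\text{eigenvalues of }F(\xi)\text{ greater than }t\}.$$
Then $\kappa(t)\uparrow\kappa$ as $t\downarrow0$.

**Theorem 3.** *Let Assumption 1 hold with $\kappa>d-1$. Choose $t,\alpha>0$ with $\kappa(t)>d-1+\alpha$, and put*
$$\varepsilon_*=\frac{\alpha t}{e}\,3^{-4d/\alpha}.$$
*There is $M_0=M_0(F,t,\alpha)$ such that, for $M\ge M_0$, every feedback policy and every estimator $\hat X$ based on $\mathcal D_{[1,M]}$ and the seed satisfy*
$$\mathbb P\Big(\frac1M\sum_{j=1}^M\|X_j-\hat X_j\|^2\le\varepsilon_*\Big)\le\Big(\frac23\Big)^M .$$

*Proof:* See Appendix C. ∎

**Corollary 1.** *Consider an isotropic kernel whose continuous-time spectral density is positive exactly at frequencies in $(-W,W)$ Hz. If*
$$\frac1T>\frac{d}{d-1}\,2W,\tag{4}$$
*then even a motionless AUV has $e_N\to0$. Under the reverse strict inequality, no policy, estimator or memory makes the long-run error vanish.*

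*Proof:* Here $\kappa=d\min(1,2WT)$, and (4) implies Assumption 2. Apply Theorems 2 and 3. ∎

### 4.2 Limiting Covariance of the Desired Bearings

The desired bearings of Fu et al. (2024) advance by $\theta=2\pi/m$ per sample, with an integer $m\ge3$. In suitable coordinates they are
$$\lambda_j^\star=(\cos j\theta,\ \sin j\theta)\quad(d=2),\qquad
\lambda_j^\star=\tfrac1{\sqrt3}\big(1,\ \sqrt2\cos j\theta,\ \sqrt2\sin j\theta\big)\quad(d=3).$$
Over each period, the cumulative bearing matrix $\sum_j(I_d-\lambda_j^\star\lambda_j^{\star\top})$ has condition number one.

Let $\Sigma_I^\star$ be (2) evaluated at these bearings. It is the covariance that GBT reports when they are met exactly. It is also the true error covariance when the prescribed coordinates $\bar\lambda_j^{\star\top}X_j$ are measured.

**Proposition 1.** *Let $F=fI_d$, $\Lambda_2=\{-1,1\}$ and $\Lambda_3=\{-1,0,1\}$. For every $k$,*
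$$\inf_{I\text{ finite}}\operatorname{tr}\Sigma^\star_I(k)=\int f_\star,\qquad
f_\star(\xi)=\Big(\frac1d\sum_{a\in\Lambda_d}\frac1{f(\xi+a\theta)}\Big)^{-1},\tag{5}$$
*where $f_\star=0$ if any denominator vanishes.*

*Proof:* See Appendix D. ∎

**Remark 5.** Theorem 2 applies to the orbit $A_j=-R\lambda_j^\star$ for every finite $R$, even when (5) is positive. The deviations of the actual bearings from $\lambda_j^\star$ supply the missing equations. It also applies to a distant motionless AUV, whose cumulative bearing matrix is nearly singular. Thus condition number one is neither necessary nor sufficient for (2) to vanish.

## 5. Analytical Examples

*Case 1. Flat low-pass target.* Let $f=b^{-1}1_{[-b\pi,b\pi]}$ with $b=2WT<1$, so that each axis has unit variance. Then $f_\star=1/b$ for $|\xi|<b\pi-\theta$, and (5) is at least $1-1/(mWT)$. The desired bearings therefore require $1/T\ge mW$. The table uses the values of $m$ simulated by Fu et al. (2024).

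| Measurements | Threshold in 2D | Threshold in 3D |
|---|---|---|
| Positions | $2W$ | $2W$ |
| Bearings, best feedback policy | $4W$ | $3W$ |
| Bearings, motionless AUV | $4W$ | $3W$ |
| Desired bearings met exactly | at least $10W$ ($m=10$) | at least $4W$ ($m=4$) |

*Case 2. Narrow multiband target.* Let $f$ be positive exactly on the $\epsilon$-neighborhood of $\{0\}\cup\{\pm2\pi/m:m\ge3\}$. This neighborhood is a finite union of arcs, and its measure tends to zero with $\epsilon$. For small $\epsilon$, a motionless AUV has $e_N\to0$. Yet $f_\star>0$ on $(-\epsilon,\epsilon)$ for every $m$, so all the desired bearing sequences leave a positive floor.

*Case 3. LMC target with slow depth changes.* Let $d=3$, with three latent processes of bandwidths $W$, $W$ and $W/10$ and an invertible weight matrix. Then $\kappa=2\min(1,2WT)+\min(1,WT/5)$. The critical rate is $2.1W$, only five percent above the rate for position measurements.

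*Case 4. Squared Exponential or Matérn kernel.* Here $\kappa=d$ for every $T$. By Theorem 3, a positive floor remains at every sampling rate, whatever the memory and the planner.

## 6. Conclusions and Future Work

Bearing-only tracking of a stationary GP target has a sharp threshold at mean spectral rank $d-1$. A motionless AUV attains it, and no feedback policy improves it. The benefit of trajectory optimization must therefore lie in the size of the error, for example under finite memory or sensor noise.

Our positive results assume a known prior and give no convergence rate in $N$. Online tracking at $\kappa=d-1$, and online tracking without Assumption 2, remain open. Theorem 1 settles both cases for the complete record.

## Appendix A. Proof of Theorem 1

We first set up a dimension per unit time. A random operator on $\ell^2$ is called *stationary* if it is a measurable, shift-equivariant function of jointly stationary sequences and its norm is bounded by a constant. A random closed subspace is stationary if its projection is. Kernels, closures of ranges, intersections and closed sums preserve stationarity. An operator given on a stationary subspace is extended by zero when necessary.

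Writing $B(j,k)$ for the $d\times d$ blocks of $B$, put
$$\tau(B)=\mathbb E\operatorname{tr}B(0,0),\qquad\|B\|_2^2=\tau(B^*B),\qquad\dim U=\tau(P_U).$$
Shifting the $j$-th term of $\sum_j\mathbb E\operatorname{tr}B(0,j)C(j,0)$ by $-j$ shows that $\tau(BC)=\tau(CB)$. Hence $\|B^*\|_2=\|B\|_2$ and $\|CBC'\|_2\le\|C\|\,\|B\|_2\,\|C'\|$. Also $\|B\|_2=0$ only if $B=0$ almost surely. The following facts about this von Neumann dimension are standard.

**Lemma 2.** *For stationary subspaces and operators:*

*(i) If $U\subset U'$, then $\dim U\le\dim U'$, with equality only if $U=U'$ almost surely.*

*(ii) $\dim U=\dim(U\cap\ker B)+\dim\overline{BU}$, and $\dim\overline{U+U'}=\dim U+\dim U'-\dim(U\cap U')$.*

*(iii) If $U\subset\overline{\operatorname{ran}B}$, then $U\cap\operatorname{ran}B$ is almost surely dense in $U$.*

*(iv) If $B_s\to B_0$ uniformly in operator norm and $\dim\ker B_s=\dim\ker B_0$, then the kernel projections satisfy $\|Q_s-Q_0\|_2\to0$.*

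*Proof:* For (i), $P_{U'}-P_U$ is a projection. For (ii), the partial isometry $S$ in the polar decomposition of $BP_U$ satisfies $\tau(S^*S)=\tau(SS^*)$, which is the first formula. Applying it to $P_{U^\perp}$ on $U'$ gives the second.

For (iii), let $U'=\overline{\operatorname{ran}B}\ominus U$. The operator $P_{U'}B$ has kernel $B^{-1}U$ and dense range in $U'$. By (ii), $\dim B^{-1}U=\dim\ker B+\dim U$. So the closure of $B(B^{-1}U)$ has dimension $\dim U$, and (i) applies.

For (iv), note that $\|B_0Q_s\|\le\|B_0-B_s\|$. Let $R_\eta$ be the spectral projection of $(B_0^*B_0)^{1/2}$ for $(0,\eta]$. Then
$$\|(I-Q_0)Q_s\|_2\le\|R_\eta\|_2+\sqrt d\,\eta^{-1}\operatorname*{ess\,sup}\|B_0-B_s\| .$$
Letting $s\to0$ and then $\eta\to0$ shows that the left side tends to zero. Equality of the dimensions gives $\|Q_s-Q_0\|_2^2=2\|(I-Q_0)Q_s\|_2^2$. ∎

Define the band space
$$\mathcal B=\{h\in\ell^2:\hat h(\xi)\in\operatorname{ran}F(\xi)\text{ a.e.}\}.$$
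It is deterministic, and $\operatorname{tr}P_{\mathcal B}(0,0)=\kappa$. For a summable sequence $c$, the variance of $\sum_jc_j^\top X_j$ is $\int\hat c^*F\hat c$. Therefore
$$\sum_jc_j^\top X_j=0\ \text{ a.s.}\iff c\in\mathcal B^\perp .\tag{A.1}$$
By Assumption 1, $\mathcal B^\perp$ contains no nonzero finitely supported sequence.

For use in Appendix B, we allow some bearings to be erased. Let $\Delta\subset\mathbb Z$ contain each index independently with probability $\delta\in[0,1)$, independently of $(X,A)$. Put $L_j=\mathbb R\lambda_j$ for $j\notin\Delta$ and $L_j=\mathbb R^d$ for $j\in\Delta$. Define
$$L_\Delta=\bigoplus_jL_j,\qquad V_\Delta=\mathcal B\cap L_\Delta,\qquad J=\{j:h_j\ne0\text{ for some }h\in V_\Delta\}.$$
Thus $V_\Delta$ consists of the in-band displacements along the retained lines of sight. The next lemma is the main step.

**Lemma 3.** *For every stationary preplanned path,*
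$$\dim V_\Delta\le(\kappa-d+1)\,\mathbb P(0\in J)+(d-1)\,\mathbb P(0\in J\cap\Delta).\tag{A.2}$$

*Proof: Step 1: a perturbation that preserves the law.* Let $Y$ be a copy of $X$ independent of $(X,A,\Delta)$, and put $X^s=X\cos s+Y\sin s$. Define $L^s,V^s,J^s$ as above with $X^s$ in place of $X$. The law of $(X^s,A,\Delta)$ does not depend on $s$, so neither do $\dim V^s$ and $\mathbb P(0\in J^s)$. Below, $s$ tends to zero along a sequence.

Let $\mathcal U$ be the space of square-summable $u$ with $u_j\in\mathbb R$ off $\Delta$ and $u_j\in\mathbb R^d$ on $\Delta$. We regard it as a stationary subspace of $\ell^2$. With $w_j=(1+\|X_j\|+\|A_j\|+\|Y_j\|)^{-1}$, define
$$(C_su)_j=\begin{cases}w_ju_j(X_j^s-A_j),&j\notin\Delta,\\u_j,&j\in\Delta.\end{cases}$$
This operator is injective on $\mathcal U$, has norm at most one, and has dense range in $L^s$. Moreover, $(C_s-C_0)/s$ has norm at most one and converges uniformly in norm to $C'$, where $(C'u)_j=w_ju_jY_j$ off $\Delta$ and $(C'u)_j=0$ on $\Delta$.

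Let $Q_s$ project onto the kernel of $P_{\mathcal B^\perp}C_s$ in $\mathcal U$. By Lemma 2(iii), $C_s$ maps this kernel onto a dense subspace of $V^s$. Hence $\tau(Q_s)=\dim V^s$, and $j\in J^s$ exactly when $Q_s(j,j)\neq0$.

Lemma 2(iv) gives $\|Q_s-Q_0\|_2\to0$. Thus $Q_s(0,0)\to Q_0(0,0)$ in probability, so $\mathbb P(0\in J\setminus J^s)\to0$. Since $\mathbb P(0\in J^s)$ is constant,
$$\mathbb P(0\in J^s\setminus J)\to0.\tag{A.3}$$

*Step 2: the first-order condition.* Put $L_J=L_\Delta\cap\ell^2(J)$ and $Z=(\mathcal B+L_J)^\perp$. We have $P_ZC_sQ_s=0$, $P_ZC_01_J=0$ and $Q_s=1_{J^s}Q_s$. Therefore
$$P_Z\frac{C_s-C_0}{s}Q_s=-\frac1sP_ZC_01_{J^s\setminus J}Q_s .$$
The left side has operator norm at most one. The closure of the range of the right side has dimension at most $d\,\mathbb P(0\in J^s\setminus J)$. This dimension therefore bounds the squared $\|\cdot\|_2$-norm of both sides. Using (A.3) and passing to the limit on the left, we obtain
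$$P_ZC'Q_0=0\quad\text{a.s.}\tag{A.4}$$

*Step 3: elements of $Z$ vanish on $J$.* By Fubini's theorem, fix $(X,A,\Delta)$ such that the preceding almost sure statements hold for almost every $Y$. The objects $V_\Delta$, $J$ and $Z$ do not depend on $Y$.

For $h\in V_\Delta$, write $h_j=\rho_j(X_j-A_j)$ off $\Delta$, and set $\rho_j=0$ on $\Delta$. Call $h$ *regular* if
$$\sum_j\rho_j^2(1+\|X_j\|+\|A_j\|)^2<\infty .$$
All elements of $\operatorname{ran}(C_0Q_0)$ are regular, so regular elements are dense in $V_\Delta$.

Fix a regular $h$ and $z\in Z$. For almost every $Y$ we have $\sum_j\rho_j^2\|Y_j\|^2<\infty$, and hence $h\in\operatorname{ran}(C_0Q_0)$. Then (A.4) gives
$$\sum_j\rho_jz_j^\top Y_j=0\quad\text{for almost every }Y.$$
The sequence $\rho z=(\rho_jz_j)$ is summable, so $\rho z\in\mathcal B^\perp$ by (A.1). It is also orthogonal to $L_J$. Thus multiplication by $\rho$ maps $Z$ into itself.

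Since $\rho_j\to0$ as $|j|\to\infty$, each nonzero value $v$ of $\rho$ is isolated and is taken finitely often. The indicator $1_{\{\rho=v\}}$ is then a uniform limit of polynomials in $\rho$. Hence $1_{\{\rho=v\}}z$ is a finitely supported element of $Z\subset\mathcal B^\perp$, and is zero.

So $z_j=0$ whenever $\rho_j\ne0$. By the density of regular elements, $z$ vanishes on $J\setminus\Delta$. It vanishes on $J\cap\Delta$ by the definition of $Z$.

*Step 4: counting.* Step 3 says that $\overline{\mathcal B+L_J}=\overline{\mathcal B+\ell^2(J)}$. We also have $\mathcal B\cap L_J=V_\Delta$ and
$$\dim\ell^2(J)-\dim L_J=(d-1)\mathbb P(0\in J\setminus\Delta).$$
Lemma 2(ii) now yields
$$\dim V_\Delta=\dim(\mathcal B\cap\ell^2(J))-(d-1)\mathbb P(0\in J\setminus\Delta).$$
The $(0,0)$ block of the projection onto $\mathcal B\cap\ell^2(J)$ is at most $P_{\mathcal B}(0,0)$, and it vanishes when $0\notin J$. The first term is therefore at most $\kappa\,\mathbb P(0\in J)$, which proves (A.2). ∎

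*Proof of Theorem 1.* Suppose $\kappa\le d-1$. Lemma 3 with $\delta=0$ gives $V_\emptyset=\{0\}$ almost surely.

Define $\Psi_j:\mathcal B\to\mathbb R^d$ by
$$\Psi_jg=\int e^{ij\xi}F(\xi)^{1/2}\hat g(\xi).$$
Then $\Psi_j\Psi_k^*=\mathbb EX_jX_k^\top$, and $g\mapsto\Psi g=(\Psi_jg)_j$ is injective. For any $I\subset\mathbb Z$, put
$$\mathcal N_I=\{g\in\mathcal B:\Psi_jg\in\mathbb R\lambda_j\text{ for all }j\in I\}.$$
For finite $I$, the formula for the projection onto the kernel of $(\bar\lambda_j^\top\Psi_j)_{j\in I}$ turns (2) into
$$\Sigma_I(k)=\Psi_kP_{\mathcal N_I}\Psi_k^* .\tag{A.5}$$

The Fourier multiplier $(I_d+F)^{-1/2}$ is bounded and has dense range. By Lemma 2(iii), its range meets the stationary subspace $\mathcal N_{\mathbb Z}$ in a dense set. For $g$ in this set, $F^{1/2}\hat g\in L^2$, so $\Psi g\in V_\emptyset$ and $g=0$. Hence $\mathcal N_{\mathbb Z}=\{0\}$.

The projections onto $\mathcal N_{[-N,N]}$ therefore decrease strongly to zero, and $\Sigma_{[-N,N]}(k)\to0$ by (A.5). Lemma 1 and dominated convergence give $\mathbb E[X_k\mid\mathcal D_{[-N,N]}]\to X_k$ in mean square.

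Conversely, suppose that $\mathcal D_{\mathbb Z}$ determines $X$. By martingale convergence, for each $\eta>0$ there is $N$ such that $\mathcal D_{[j-N,j+N]}$ estimates $X_j$ with mean squared error below $\eta$. Use these estimates for $N<j\le M-N$, and zero at the other indices in $[1,M]$. For large $M$, the expected average error is below $2\eta$. A preplanned path is a feedback policy, so Theorem 3, proved independently in Appendix C, forces $\kappa\le d-1$. ∎

## Appendix B. Proof of Theorem 2

The idea is to find linear relations among the cross-range components that extend past constraints into the future. We first prove a classical form of the gap theorem (cf. Levinson, 1940).

**Lemma 4.** *Let $c\ne0$ be a square-summable scalar sequence whose Fourier transform vanishes on an arc of length $2a$. If $c$ is supported in a set of integers of density $\beta$, then $\beta\ge a/\pi$.*

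*Proof:* After a modulation, the arc is $[-a,a]$. Consider the nonzero meromorphic function $\Phi(z)=\sum_jc_j/(z-j)$. For $y=\operatorname{Im}z>0$,
$$\Phi(z)=-i\int_a^\infty e^{itz}\hat c(t)\,dt .$$
An analogous formula over $(-\infty,-a]$ holds for $y<0$. Summing over periods gives $|\Phi(z)|\le Ce^{-a|y|}(1+1/|y|)$.

The mean of $\log|\Phi|$ on $|z|=R$ is therefore at most $-2aR/\pi+O(1)$. There are at most $2\beta t+o(t)$ poles in $|z|\le t$, so Jensen's formula bounds the same mean below by $-2\beta R-o(R)$. ∎

Define the space of relations
$$\Omega=\{\omega\in\mathcal B^\perp:\omega_j\perp\lambda_j\text{ for all }j\},\qquad\Omega_j=\{\omega_j:\omega\in\Omega\}.$$

**Lemma 5.** *Under the hypotheses of Theorem 2(a), $\Omega_j=\lambda_j^\perp$ for all $j$, almost surely.*

*Proof:* Let $F$ vanish on an arc of length $2a$. Apply Lemma 3 with
$$\delta=\frac{a(d-1-\kappa)}{\pi(d-1)}\in(0,1).$$
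By Birkhoff's theorem, $J$ and $J\cap\Delta$ have densities, whose expectations are $\mathbb P(0\in J)$ and $\mathbb P(0\in J\cap\Delta)$. If $J\ne\emptyset$, Lemma 4 shows that $J$ has density at least $a/\pi$. The density of $J\cap\Delta$ is at most $\delta$. So (A.2) gives
$$\dim V_\Delta\le\big[-(d-1-\kappa)a/\pi+(d-1)\delta\big]\,\mathbb P(J\ne\emptyset)=0 .$$

Thus $V_\Delta=V_\emptyset=\{0\}$. We have $\Omega=(\mathcal B+L_\emptyset)^\perp$ and $\Omega\cap\ker1_\Delta=(\mathcal B+L_\Delta)^\perp$. By Lemma 2(ii),
$$\dim\Omega=d-1-\kappa,\qquad\dim(\Omega\cap\ker1_\Delta)=d-1-\kappa-(d-1)\delta .$$
Hence $\dim\overline{1_\Delta\Omega}=(d-1)\delta$.

This space lies in $\bigoplus_{j\in\Delta}\Omega_j$. Since $\Delta$ is independent of $\Omega$, the latter has dimension $\delta\,\mathbb E\dim_{\mathbb R}\Omega_0$. Therefore $\mathbb E\dim_{\mathbb R}\Omega_0\ge d-1$. As $\Omega_0\subset\lambda_0^\perp$, the two spaces coincide almost surely, and stationarity gives the claim for all $j$. ∎

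*Proof of Theorem 2.* (a) We may take $O$ symmetric, by intersecting it with $-O$. Put
$$O_\epsilon=\{\xi:[\xi-\epsilon,\xi+\epsilon]\subset O\},\qquad\Omega^\epsilon=\{\omega\in\Omega:\hat\omega=0\text{ off }O_\epsilon\}.$$
By Lemma 2(ii), $\dim\Omega^\epsilon\ge\dim\Omega-d\,|\mathbb T\setminus O_\epsilon|$. Hence $\bigcup_\epsilon\Omega^\epsilon$ is almost surely dense in $\Omega$.

Let $g\in\mathcal N_{(-\infty,0]}$ and $h=\Psi g$. The sequence $h$ is bounded, and $\hat h=F^{1/2}\hat g$ is integrable with values in $\operatorname{ran}F$. For $\omega\in\Omega^\epsilon$, the scalar sequence $c_j=\omega_j^\top h_j$ is square summable, and
$$\hat c(\eta)=\int\hat\omega(\xi-\eta)^*\hat h(\xi)\quad\text{for a.e. }\eta .$$

If $|\eta|<\epsilon$ and $\xi-\eta\in O_\epsilon$, then $\xi$ and $\xi-\eta$ lie in the same component of $O$. So $\hat\omega(\xi-\eta)\in\ker F(\xi)$ almost everywhere, and the integrand vanishes. Thus $\hat c=0$ on an arc.

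On the other hand, $c_j=0$ for $j\le0$, because $h_j$ is parallel to $\lambda_j$ there. A nonzero one-sided square-summable sequence has a Fourier transform that is nonzero almost everywhere (Rudin, 1987, Theorem 17.18). Hence $c=0$.

By density, $h_j\perp\Omega_j$ for every $j\in\mathbb Z$. Lemma 5 gives $h_j\in\mathbb R\lambda_j$, so $g\in\mathcal N_{\mathbb Z}=\{0\}$. Now (A.5) gives $\Sigma_{[-N+1,0]}(k)\to0$. Lemma 1 and dominated convergence give $e_N(0)\to0$.

(b) For $A\in\mathcal K^{\mathbb Z}$, put
$$\phi_N(A)=\sum_{i=0}^n\mathbb E\operatorname{tr}\Sigma_{[-N+1,0]}(i).$$
This function decreases in $N$. It is continuous in $A$ by dominated convergence, since (2) is bounded and continuous in the bearings, and $X_j\ne A_j$ almost surely.

The shift-invariant probability measures $\nu$ on $\mathcal K^{\mathbb Z}$ form a weakly compact set. By (a), $\mathbb E_\nu\phi_N\downarrow0$ for each of them. Dini's theorem gives $\varepsilon_N:=\max_\nu\mathbb E_\nu\phi_N\to0$.

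For a fixed path, every weak limit of the empirical measures of its first $M$ shifts is shift invariant. By Lemma 1, $e_N(k)$ is at most $\phi_N$ evaluated at the $k$-th shift. The claimed bound follows. ∎

## Appendix C. Proof of Theorem 3

We use two published results.

First, the block Szegő theorem (Tilli, 1998) applies to the covariance $K_M$ of $(X_1,\dots,X_M)$, which is block Toeplitz with integrable Hermitian symbol $F$. It states that
$$M^{-1}\operatorname{tr}\psi(K_M)\to\int\operatorname{tr}\psi(F)$$
for every continuous $\psi$ with compact support. Approximate $1_{(t,\infty)}$ from below. For $M\ge M_0$, at least $(d-1+\alpha)M$ eigenvalues of $K_M$ then exceed $t$.

Second, a polynomial $p$ of degree at most $k$ satisfies $\|p\|_{L^4}\le3^{k/2}\|p\|_{L^2}$ under any Gaussian law (Janson, 1997, Chapter 5). With Hölder's inequality $\|p\|_{L^2}\le\|p\|_{L^1}^{1/3}\|p\|_{L^4}^{2/3}$, this gives
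$$\|p\|_{L^2}\le3^k\|p\|_{L^1}.\tag{C.1}$$

Fix the seed and a bearing sequence $\lambda$. These fix $A$ and $\hat X$. Let $\gamma$ be the Gaussian law in the proof of Lemma 1, and put
$$H=\{r\in\mathbb R^M:\|A+r\lambda-\hat X\|^2\le\varepsilon_*M\}.$$
Under $\gamma$, the covariance of $A+r\lambda$ is $K_M$ minus a matrix of rank $(d-1)M$. So at least $\alpha M$ of its eigenvalues exceed $t$.

A scalar Gaussian variable $\zeta$ of variance at least $t$ satisfies $\mathbb Ee^{-\beta\zeta^2}\le(1+2\beta t)^{-1/2}$, whatever its mean. Markov's inequality with $\beta=\alpha/(2\varepsilon_*)$ yields
$$\gamma(H)\le e^{\beta\varepsilon_*M}(1+2\beta t)^{-\alpha M/2}\le\Big(\frac{e\varepsilon_*}{\alpha t}\Big)^{\alpha M/2}=3^{-2dM}.$$

The polynomial $p(r)=\prod_jr_j^{d-1}$ has degree $(d-1)M$. By the Cauchy–Schwarz inequality and (C.1),
$$\mathbb E_\gamma\big[|p|1_H\big]\le3^{(d-1)M}\,\mathbb E_\gamma|p|\;\gamma(H)^{1/2}\le3^{-M}\,\mathbb E_\gamma|p| .$$
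Multiply by the normalizing constant of $\gamma$ and integrate over $\lambda$. By Lemma 1, the left side is at least the probability in the theorem, conditional on the seed. By (3), the right side equals $(2/3)^M$. Averaging over the seed completes the proof. ∎

## Appendix D. Proof of Proposition 1

Formula (A.5) holds for any prescribed bearings. The infimum in (5) is therefore the supremum of $u_k^2$ over all $g\in\mathcal B$ with $\|g\|\le1$ and $\Psi_jg=u_j\lambda_j^\star$ for all $j$.

Use the unitary basis that diagonalizes the rotation by $\theta$. In this basis the components of $\lambda_j^\star$ are $d^{-1/2}e^{iaj\theta}$, for $a\in\Lambda_d$. The components of $\widehat{\Psi g}=f^{1/2}\hat g$ are then $d^{-1/2}\hat u(\xi-a\theta)$. Hence
$$\|g\|^2=\frac1d\sum_{a\in\Lambda_d}\int\frac{|\hat u(\xi-a\theta)|^2}{f(\xi)}=\int\frac{|\hat u|^2}{f_\star},$$
where $\hat u$ must vanish wherever $f_\star$ does.

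The Cauchy–Schwarz inequality gives $u_k^2\le\|g\|^2\int f_\star$. Equality holds for $\hat u(\xi)=e^{-ik\xi}f_\star(\xi)$, which defines a real sequence because $f_\star$ is even. ∎
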